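\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}

\title{Exactness of Higher-Level RLT Relaxations of Quadratic Programs\\ and Their Four Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hierarchy of linear programming relaxations of a quadratic program given by the reformulation-linearization technique (RLT). Qiu and \Yildirim{} characterized exactness of its first level. For an arbitrary polytope, we give a necessary and sufficient condition for exactness at some level. The condition involves only the first-level relaxation, and it depends on how the facet hyperplanes meet outside the polytope. We then determine the order of the gap for every instance: in degree $k$, it is eventually zero, $e^{-\Theta(k)}$, $\Theta(k^{-2})$, or $\Theta(k^{-1})$. Each case is characterized, and each occurs. The necessary conditions and the lower bounds on the gap also hold for unbounded polyhedra.
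\end{abstract}

\section{Introduction}

Consider the quadratic program
\[
\textrm{(QP)}\qquad \ell^*=\min\{q(x):x\in F\},
\]
where
\[
q(x)=\tfrac12x^TQx+c^Tx,\qquad F=\{x\in\R^n:s_i(x)\ge0,\ i=1,\dots,m\},
\]
the matrix $Q$ is symmetric, and the \emph{slacks} $s_i$ are affine functions. We assume that $\ell^*$ is finite. The set $Z$ of optimal solutions is then nonempty~\cite{FW}.

The reformulation-linearization technique (RLT) bounds $\ell^*$ from below by linear programming. One multiplies up to $k$ constraints together and replaces each monomial by a new variable. This gives bounds $\ell_2^*\le\ell_3^*\le\dots\le\ell^*$, and the relaxation of degree $k$ is called \emph{exact} if $\ell_k^*=\ell^*$. The first level is $k=2$.

Qiu and \Yildirim~\cite[Proposition 5.1]{QY} proved that $\ell_2^*=\ell^*$ if and only if $(v,vv^T)$ solves the relaxation for some point $v$ on a minimal face of $F$. They also asked how their structural results change at higher levels. We address this question for exactness and obtain the following results.

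\begin{enumerate}
\item For every polytope $F$, we characterize the instances with $\ell_k^*=\ell^*$ for some $k$ (Theorem~\ref{main}). The condition has two parts. First, for each $x\in Z$, the relaxation of degree two must be exact on the face of $F$ that minimizes $y\mapsto\nabla q(x)^Ty$. Second, the solutions of these smaller relaxations must be compatible whenever the affine hulls of optimal faces have a common point. No nondegeneracy is assumed.
\item We show that $\ell^*-\ell_k^*$ is eventually zero, $e^{-\Theta(k)}$, $\Theta(k^{-2})$, or $\Theta(k^{-1})$, and we identify the instances of each type.
\item We prove the necessity of the condition and the lower bounds on the gap for all polyhedra. This contains the result of~\cite{QY} and extends it to every degree. Sufficiency fails for unbounded polyhedra, but we recover a characterization for a renormalized hierarchy.
\item For boxes, and for all polytopes whose facet hyperplanes are in general position, we reduce the condition to a sign test on $Q$.
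\end{enumerate}

Sections~\ref{lit} and~\ref{not} cover earlier work and notation, and Section~\ref{prelim} sets up the hierarchy. The conditions are introduced in Section~\ref{crit}. Section~\ref{gap} bounds the gap from both sides, and Section~\ref{exact} proves the main theorem. Section~\ref{impl} contains consequences and examples, and Section~\ref{concl} lists what remains open.

\subsection{Literature Review}\label{lit}

The RLT hierarchy for continuous problems is due to Sherali and Tuncbilek~\cite{ST}. Its convergence on polytopes follows from Handelman's theorem~\cite{H88}, as Lasserre~\cite{L} showed. Lasserre also observed that no level is exact if a nonoptimal feasible point has the same active constraints as an optimal one. The necessity of our weakest condition, (C1) below, is therefore known. Exactness of the first level is studied in~\cite{QYbox} for boxes and in~\cite{QY} for general polyhedra.

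Exactness at some level amounts to a Handelman representation of a polynomial with zeros. On the simplex, Castle, Powers and Reznick~\cite{CPR} characterized the polynomials that have one. For general polytopes, Burgdorf, Scheiderer and Schweighofer~\cite[Theorem 7.8]{BSS} gave a sufficient first-order condition for polynomials that vanish on one face. Schweighofer showed that local representations suffice on the simplex~\cite[Lemma 7]{S}. His general criterion~\cite[Theorem 10]{S} requires one identity that works at all zeros, and leaves that identity to be found. Our main step is to decide when it exists for a quadratic. We use the domination relation behind Handelman's order ideals~\cite{H88}. The proof of Lemma~\ref{localize} adapts Schweighofer's local use of P\'olya's argument, and the last step of Proposition~\ref{suff} is a case of his criterion.

Upper bounds of order $1/k$ are known for the simplex~\cite{BdK,KdK} and the box~\cite{dKL}. Degree bounds for general polytopes and more general sets appear in~\cite{PR,HVZ}. Zeiss et al.~\cite{Z} proved an $O(k^{-1/2})$ bound for a related hierarchy for bilinear problems over convex bodies. These are worst-case estimates, whereas we determine the order of the gap for each instance.

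\subsection{Notation}\label{not}

We write $f=q-\ell^*$. For $p\in\R^n$, feasible or not, let $J(p)=\{i:s_i(p)=0\}$. For $x\in F$, let $A_x$ be the face of $F$ that contains $x$ in its relative interior. Thus $p\in\aff A_x$ if and only if $J(x)\subseteq J(p)$.

A \emph{product} is an expression $s^\alpha=\prod_is_i^{\alpha_i}$, including the empty product $1$. Its degree is $|\alpha|=\sum_i\alpha_i$, and divisibility refers to exponents. Its \emph{$p$-part} is $\prod_{i\in J(p)}s_i^{\alpha_i}$. A product is \emph{active at $p$} if it equals its $p$-part. A \emph{form at $p$} is a polynomial in $y$ that is homogeneous in $y-p$. Products active at $p$ are forms at $p$. Constants, including those implicit in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, may depend on the instance but not on $k$.

\section{Preliminaries}\label{prelim}

This section defines the relaxations and collects the standard facts that we need.

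Assigning values to the linearized monomials is the same as choosing a linear functional $\Lambda$ on the polynomials of degree at most $k$. Hence, for $k\ge2$,
\[
\textrm{(RLT$_k$)}\qquad \ell_k^*=\inf\{\Lambda(q):\Lambda(1)=1,\ \Lambda(s^\alpha)\ge0\text{ for }|\alpha|\le k\}.
\]
We denote the feasible region of (RLT$_2$) by $\cF$. It is the polyhedron studied in~\cite{QY}, and $(v,vv^T)$ corresponds to evaluation at $v$.

Let $\cH_k$ be the cone generated by the products of degree at most $k$, and let $\cH=\bigcup_k\cH_k$. By Farkas' lemma, $\cH_1$ consists of all affine functions that are nonnegative on $F$, so $\cH_k$ depends only on $F$. For a polynomial $g$ of degree at most two, put
\[
\eps_k(g)=\inf\{\eps\ge0:g+\eps\in\cH_k\}.
\]
This is nonincreasing in $k$, and the infimum is attained when finite. Linear programming duality gives $\ell^*-\ell_k^*=\eps_k(f)$.

RLT multiplies an equality constraint by all monomials of degree less than $k$, which amounts to eliminating it. Declaring a slack $s_i$ that vanishes on $F$ to be an equality can only increase $\ell_k^*$. It changes nothing if $F$ has a vertex, because $-s_i\in\cH_1$ and the products then span the polynomials of each degree. We prove upper bounds on the gap only when $F$ has a vertex. We may therefore work in $\aff F$, and we assume that $F$ is full-dimensional and irredundantly described. If $F$ is a polytope other than a point, we scale the slacks so that
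\[
s_1+\dots+s_m=1.
\]
Every polynomial $g$ of degree at most two is then a quadratic form in the slacks, so $\eps_2(g)<\infty$.

\begin{lemma}[Handelman~\cite{H88}]\label{handel}
If $F$ is a polytope, every polynomial that is strictly positive on $F$ belongs to $\cH$.
\end{lemma}

We also use strict complementarity~\cite{Sch}: a solvable linear program has a dual optimal solution whose inequality multipliers are positive exactly for the inequalities that are tight at all optimal solutions. Finally, the second moment of a binomial distribution gives the Bernstein expansion
\begin{equation}\label{bern}
t^2=\sum_{j=0}^k\frac{(2j-k)^2-k}{k(k-1)}\binom kj\Bigl(\frac{1+t}2\Bigr)^j\Bigl(\frac{1-t}2\Bigr)^{k-j}.
\end{equation}
Its smallest Bernstein coefficient is $-1/(k-1)$ for even $k$ and $-1/k$ for odd $k$.

\section{RLT Relaxations on Critical Faces}\label{crit}

We now state the conditions that govern the hierarchy and derive the local identities that they provide. Here $F$ may be unbounded.

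For $x\in Z$, the function $\lambda_x(y)=\nabla q(x)^T(y-x)$ is nonnegative on $F$. We call
\[
F_x=\{y\in F:\lambda_x(y)=0\}
\]
the \emph{critical face} of $x$. Let $K(x)\subseteq J(x)$ index the slacks that vanish on $F_x$. The relaxation of degree two over $F_x$ has the feasible region
\[
\cF_x=\{Y\in\cF:Y(g)=0\text{ whenever }\deg g\le2\text{ and }g=0\text{ on }F_x\}.
\]
Let $\cF_x^*$ be the set of minimizers of $Y(q)$ over $\cF_x$. For $p\in\R^n$, put
\[
Z(p)=\{x\in Z:p\in\aff A_x\},
\]
and let $\Phi(p)$ be the smallest face of $\cF$ that contains $\cF_x^*$ for all $x\in Z(p)$. It is empty if $Z(p)$ is empty. Our conditions are the following.
\begin{enumerate}
\item[(C1)] $Z$ is a union of faces of $F$.
\item[(C2)] For every $x\in Z$, we have $\min\{Y(q):Y\in\cF_x\}=\ell^*$. Equivalently, $(x,xx^T)$ solves the relaxation of degree two over $F_x$.
\item[(C3)] Condition (C2) holds, and $Y(q)=\ell^*$ for all $p\in\R^n$ and all $Y\in\Phi(p)$.
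\end{enumerate}

\begin{lemma}\label{nested}
If $A_x\subseteq Z$ and $v\in A_x$, then $F_x\subseteq F_v$.
\end{lemma}
\begin{proof}
Fix $y\in F_x$. Since $q$ is constant on $A_x$, we have $\lambda_v(y)=\nabla q(v)^T(y-x)$ for $v\in A_x$. This is an affine function of $v$ that is nonnegative on $A_x$ and vanishes at the relative interior point $x$. Hence it vanishes on $A_x$.
\end{proof}

Under (C1), the face $F_x$ thus depends only on $A_x$. Moreover, $\Phi(p)$ depends only on $J(p)$. Once the optimal faces are known, (C2) and (C3) can therefore be tested by finitely many linear programs.

The next lemma shows that, near $x$, only the values of $f$ on $F_x$ matter.

\begin{lemma}\label{split}
Let $x\in Z$, and let $g$ be a quadratic form at $x$ that agrees with $f$ on $F_x$. Then $f=g+\sum_{i\in K(x)}a_is_i$, where the $a_i$ are affine and $a_i(x)>0$.
\end{lemma}
\begin{proof}
Strict complementarity for $\min_F\lambda_x$ gives $\lambda_x=\sum_{i\in K(x)}b_is_i$ with $b_i>0$. The quadratic form $f-\lambda_x-g$ at $x$ vanishes on $\aff F_x=\{y:s_i(y)=0,\ i\in K(x)\}$. It therefore equals $\sum_{i\in K(x)}h_is_i$ for some linear forms $h_i$ at $x$. Take $a_i=b_i+h_i$.
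\end{proof}

Assume (C2). For $x\in Z$, let $E_x$ be the set of products $\mu$ of degree at most two such that $Y(\mu)=0$ for all $Y\in\cF_x^*$. Put
\[
N_x=\{s_i:i\in K(x)\}\cup\{s_is_j\in E_x:i,j\in J(x)\setminus K(x)\}.
\]

\begin{lemma}\label{local}
Assume (C2), and let $x\in Z$. A product of degree at most two belongs to $E_x$ if and only if it is divisible by a member of $N_x$. Furthermore,
\begin{equation}\label{locid}
f=\sum_{\nu\in N_x}a_\nu\nu,\qquad a_\nu(x)>0,
\end{equation}
where $a_\nu$ is affine if $\deg\nu=1$ and constant if $\deg\nu=2$.
\end{lemma}
\begin{proof}
Multiples of members of $N_x$ of degree at most two lie in $E_x$ by the definitions. Strict complementarity for $\min\{Y(f):Y\in\cF_x\}=0$ gives
\[
f=\sum_{\mu\in E_x}b_\mu\mu\quad\text{on }F_x,\qquad b_\mu>0.
\]
Let $\mu\in E_x$ have no factor indexed by $K(x)$, and let $\bar x$ be in the relative interior of $F_x$. At the points $x+t(\bar x-x)$, $0\le t\le1$, we have $0\le b_\mu\mu\le f=O(t^2)$. The order of vanishing of $\mu$ at $t=0$ is the degree of its $x$-part. Hence $\mu\in N_x$, which proves the first claim. For the second, apply Lemma~\ref{split} to the sum $g$ of these terms $b_\mu\mu$.
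\end{proof}

All members of $N_x$ vanish on $A_x$, so \eqref{locid} shows that
\[
\text{(C3)}\Longrightarrow\text{(C2)}\Longrightarrow\text{(C1)}.
\]

We end with a dual form of (C3). Let $D(p)$ be the set of products of degree at most two that belong to $E_x$ for all $x\in Z(p)$. By the description of the faces of a polyhedron,
\begin{equation}\label{phi}
\Phi(p)=\{Y\in\cF:Y(\mu)=0\text{ for all }\mu\in D(p)\}.
\end{equation}

\begin{lemma}\label{dual}
Let $F$ be a polytope and assume (C2). Then (C3) holds if and only if $f\in\spn D(p)$ for all $p\in\R^n$.
\end{lemma}
\begin{proof}
If $Z(p)$ is empty, both requirements at $p$ are trivially met. Otherwise, $D(p)$ lists exactly the inequalities that are tight on the nonempty face $\Phi(p)$. Thus $\aff\Phi(p)$ is defined by $Y(1)=1$ and $Y(\mu)=0$ for $\mu\in D(p)$. The linear span of $\Phi(p)$ is therefore the annihilator of $D(p)$, and the claim follows.
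\end{proof}

\section{Bounds on the Relaxation Gap}\label{gap}

We first show that the failure of each condition forces a gap of a definite size. We then prove matching upper bounds for polytopes.

\subsection{Lower Bounds}

In this subsection, $F$ may be unbounded. The following lemma turns a point of $\cF_x$ into a feasible solution of (RLT$_k$).

\begin{lemma}\label{lift}
Let $x\in Z$ and $Y\in\cF_x$. There are $\theta,C>0$ such that, for each $k\ge2$, (RLT$_k$) has a feasible solution $\Lambda$ with the following properties:
\begin{enumerate}
\item[(i)] $\Lambda(f)=(\theta/k)^2\,Y(f)$;
\item[(ii)] $\Lambda(s^\alpha)\ge e^{-Ck}$ whenever $|\alpha|\le k$ and the $x$-part of $s^\alpha$ divides a product $\mu$ of degree at most two with $Y(\mu)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar x$ be in the relative interior of $F_x$, and let $t=\theta/k$ with $0<\theta\le1$. Decompose each polynomial as $P=P_0+P_1+\cdots$, where $P_j$ is a form of degree $j$ at $x$. Define
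\[
\Lambda(P)=P(x)+tP_1(\bar x)+t^2Y(P_2).
\]
Then $\Lambda(1)=1$, and (i) holds because $f(x)=\lambda_x(\bar x)=Y(\lambda_x)=0$.

Write $s^\alpha=\nu w$, where $\nu$ is the $x$-part. If $\nu$ has a factor indexed by $K(x)$, all components of $s^\alpha$ vanish on $F_x$, so $\Lambda(s^\alpha)=0$. Suppose that it has none. Expand $w=w(x)(1+w_1+w_2+\cdots)$ in forms at $x$. The coefficients of $w_1$ are $O(k)$ and those of $w_2$ are $O(k^2)$. Hence
\[
\frac{\Lambda(s^\alpha)}{w(x)}=
\begin{cases}
1+O(\theta)&\text{if }\deg\nu=0,\\
t\,(\nu(\bar x)+O(\theta))&\text{if }\deg\nu=1,\\
t^2\,Y(\nu)&\text{if }\deg\nu=2,\\
0&\text{if }\deg\nu\ge3,
\end{cases}
\]
with constants independent of $\alpha$ and $\theta$. Since $\nu(\bar x)>0$, a small fixed $\theta$ makes the first two values at least $1/2$ and $t\nu(\bar x)/2$. Thus $\Lambda$ is feasible.

In the situation of (ii), $\nu$ has no factor indexed by $K(x)$, and either $\deg\nu\le1$ or $\nu=\mu$. The bound follows from $w(x)\ge e^{-O(k)}$.
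\end{proof}

\begin{proposition}\label{lower}
The gap $\ell^*-\ell_k^*$ is $\Omega(k^{-1})$ if (C1) fails, $\Omega(k^{-2})$ if (C2) fails, and at least $e^{-O(k)}$ if (C3) fails.
\end{proposition}
\begin{proof}
Suppose that $\eps\ge0$ and
\begin{equation}\label{cert}
f+\eps=\sum_{|\alpha|\le k}b_\alpha s^\alpha,\qquad b_\alpha\ge0.
\end{equation}
We bound $\eps$ from below.

If (C1) fails, $f$ is nonconstant on $A_x$ for some $x\in Z$. There is then a vector $d$ with $x\pm d\in F$ and $f(x+td)=at^2$, where $a>0$. By \eqref{cert}, $at^2+\eps$ has nonnegative coefficients in the Bernstein basis of degree $k$ on $[-1,1]$. By \eqref{bern}, $\eps\ge a/k$.

If (C2) fails, there are $x\in Z$ and $Y\in\cF_x$ with $Y(f)<0$. Lemma~\ref{lift}(i) gives $\eps\ge\theta^2|Y(f)|/k^2$.

It remains to treat the case in which (C2) holds and (C3) fails. Choose $p$ and $W\in\Phi(p)$ with $W(f)\ne0$. Let $T_p$ denote the Taylor polynomial of order two at $p$. By \eqref{cert},
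\begin{equation}\label{jet}
W(f)+\eps=\sum_\alpha b_\alpha W(T_ps^\alpha).
\end{equation}
Let $\mu$ be the $p$-part of $s^\alpha$. If $\deg\mu\ge3$, then $T_ps^\alpha=0$. Otherwise, $T_ps^\alpha$ is a linear combination of products of degree at most two that are divisible by $\mu$. If $\mu\in D(p)$, these products lie in $D(p)$ by Lemma~\ref{local}, so $W(T_ps^\alpha)=0$ by \eqref{phi}.

Only terms with $\deg\mu\le2$ and $\mu\notin D(p)$ remain. For each of these finitely many $\mu$, fix $x\in Z(p)$ and $Y\in\cF_x^*$ with $Y(\mu)>0$. By (C2), $Y(f)=0$. Since $J(x)\subseteq J(p)$, the $x$-part of $s^\alpha$ divides $\mu$. Applying the functional of Lemma~\ref{lift} to \eqref{cert} gives $b_\alpha\le e^{Ck}\eps$. There are at most $(m+1)^k$ terms in \eqref{jet}, and $|W(T_ps^\alpha)|\le e^{O(k)}$. Hence $0<|W(f)|\le e^{O(k)}\eps$.
\end{proof}

\subsection{Upper Bounds}

In this subsection, $F$ is a polytope and $f$ may be any polynomial of degree at most two that is nonnegative on $F$. Its zero set $Z$ in $F$ may be empty. We first show that local identities can be combined at an exponentially small cost.

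\begin{lemma}\label{localize}
For each $x\in Z$, let $g_x$ be a quadratic form at $x$ that agrees with $f$ on $F_x$. There are a finite set $Z_0\subseteq Z$ and $\kappa>0$ such that
\[
\eps_{2k}(f)\le\sum_{x\in Z_0}\eps_k(g_x)+O(e^{-\kappa k}).
\]
\end{lemma}
\begin{proof}
We may assume that $F$ is not a point. Let $\Delta$ be the unit simplex in $\R^m$ and $s=(s_1,\dots,s_m)$, so that $s(F)=\Delta\cap s(\R^n)$. For each $z\in\Delta$, there is an identity
\begin{equation}\label{chart}
f=g+\sum_rh_r\,a_r(s),
\end{equation}
where $g$ is zero or some $g_x$, the sum is nonempty, $h_r\in\{0,1,s_1,\dots,s_m\}$, and the $a_r$ are quadratic forms on $\R^m$ with $a_r(z)>0$. For $z\in s(Z)$, this is Lemma~\ref{split}. For other $z\in s(F)$, write $f=a(s)$. For $z\notin s(F)$, add to $a$ a large multiple of the square of a linear form that vanishes on $s(\R^n)$ but not at $z$.

By compactness, we can select finitely many of these identities, indexed by $j$, and $\delta>0$ such that the Lipschitz functions $\pi_j=\min_ra_{jr}$ satisfy $\max_j\pi_j\ge2\delta$ on $\Delta$. For $0<\theta\le1$, define
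\[
\psi_j(z)=\frac{e^{\theta k\pi_j(z)}}{\sum_{j'}e^{\theta k\pi_{j'}(z)}},\qquad
\phi_j=\sum_{|\alpha|=k}\psi_j(\alpha/k)\binom k\alpha s^\alpha.
\]
Then $\phi_j\in\cH_k$ and $\sum_j\phi_j=1$.

Let $a(z)=z^TMz$ be one of the forms $a_{jr}$. Expanding gives $\phi_ja(s)=\sum_{|\beta|=k+2}b_\beta\binom{k+2}\beta s^\beta$, where
\[
b_\beta=\sum_{i,l}M_{il}\,\frac{\beta_i(\beta_l-\mathbf 1_{i=l})}{(k+2)(k+1)}\,\psi_j\Bigl(\frac{\beta-e^i-e^l}k\Bigr).
\]
Here $e^i$ is the $i$th unit vector, and terms with zero weight are omitted. Put $z=\beta/(k+2)$. Each argument of $\psi_j$ is within $O(1/k)$ of $z$, so its value is $\psi_j(z)(1+O(\theta))$. Therefore
\[
b_\beta=\psi_j(z)\bigl(a(z)+O(\theta)+O(1/k)\bigr),
\]
with constants independent of $\beta$ and $\theta$. Fix $\theta$ so small that the two errors total at most $\delta$ for large $k$. If $\pi_j(z)\ge\delta$, then $b_\beta\ge0$. Otherwise, $\psi_j(z)\le e^{-\theta\delta k}$. With $\kappa=\theta\delta$, we obtain $\phi_ja(s)+Ce^{-\kappa k}\in\cH_{k+2}$ for a constant $C$.

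Both $h_{jr}$ and $1-h_{jr}$ lie in $\cH_1$, so $\phi_jh_{jr}a_{jr}(s)+Ce^{-\kappa k}\in\cH_{k+3}$. Similarly, $\phi_jg+\eps_k(g)\in\cH_{2k}$. Now multiply the $j$th identity \eqref{chart} by $\phi_j$ and sum over $j$.
\end{proof}

\begin{proposition}\label{upper}
We have $\eps_k(f)=O(k^{-1})$. If $Z$ is a union of faces, then $\eps_k(f)=O(k^{-2})$. If $f=q-\ell^*$ and (C2) holds, then $\eps_k(f)\le e^{-\Omega(k)}$ for large $k$.
\end{proposition}
\begin{proof}
Under (C2), Lemma~\ref{local} allows us to take $g_x\in\cH_2$ in Lemma~\ref{localize}. This proves the last claim.

We prove the first two claims by induction on $n=\dim F$, the case $n=0$ being trivial. Let $r=2$ if $Z$ is a union of faces, and $r=1$ otherwise. By Lemma~\ref{localize}, it suffices to find a form $g_x$ with $\eps_k(g_x)=O(k^{-r})$ for each $x\in Z$.

Translate $x$ to the origin. On the subspace $\aff A_x$, the function $f$ is a positive semidefinite quadratic form. By completing squares, we find linear coordinates $(y^1,y^2,y^3)$ such that $\aff A_x=\{y^3=0\}$ and
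\[
f=\|y^1\|^2+\lambda_x(y^3)+\beta(y^2,y^3)+\gamma(y^3),
\]
where $\beta$ is bilinear and $\gamma$ is a quadratic form. If $r=2$, the block $y^1$ is absent. If $r=1$, applying \eqref{bern} to each scaled coordinate gives $\eps_k(\|y^1\|^2)=O(k^{-1})$. We are done if $y^3$ is absent, so assume that it is present.

The slacks indexed by $J(x)$ define a pointed cone $\cT$ in the variable $y^3$. The polytope $F$ is contained in $\{y^3\in\cT\}$ and coincides with it near the origin. Put
\[
\sigma=\sum_{i\in J(x)}s_i,\qquad B=\{d\in\cT:\sigma(d)=1\},\qquad B_0=\{d\in B:\lambda_x(d)=0\}.
\]
Then $B$ is a polytope of dimension less than $n$, and $B_0$ is a possibly empty face of $B$. For $d\in B_0$, nonnegativity of $f$ near the origin gives $\beta(y^2,d)+\gamma(d)\ge0$ for all $y^2$. Hence $\beta(\cdot,d)=0$ and $\gamma(d)\ge0$.

For large $\rho$, the quadratic form $h=\gamma+\rho\lambda_x\sigma$ is positive on $B\setminus B_0$. This is clear if $B_0$ is empty. Otherwise, it follows from the Lipschitz continuity of $\gamma$ on $B$ and a bound $\operatorname{dist}(d,B_0)\le C\lambda_x(d)$, which holds at the vertices of $B$ and extends by convexity. The form $g_x=\|y^1\|^2+h$ agrees with $f$ on $F_x$.

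If $r=2$, the zero set of $h$ in $B$ is a union of faces. Indeed, let $h(d)=0$ with $d$ in the relative interior of a face $B'$. Then $B'\subseteq B_0$. For small $t>0$, the convex set $\{(0,0,td'):d'\in B'\}$ lies in $F$, and $f=t^2h(d')$ on it. A relative interior point of this set lies in a face of $F$ on which $f=0$. The whole set lies in that face, so $h=0$ on $B'$.

Apply the induction hypothesis to $h$ on $B$. There is a constant $C$ such that, for every $j\ge2$, the function $h+Cj^{-r}$ on $B$ is a nonnegative combination of products of $j$ nonnegative affine functions. These functions extend to linear forms in $y^3$ that are nonnegative on $\cT$, and hence on $F$. Homogenizing gives
\[
\sigma^{j-2}h+Cj^{-r}\sigma^j\in\cH_j.
\]
Multiply by $\binom{k-2}{j-2}(1-\sigma)^{k-j}\in\cH_{k-j}$ and sum over $j=2,\dots,k$. The first terms add up to $h$. For the second terms, note that
\[
\binom{k-2}{j-2}j^{-r}\le\binom kj\frac{j^{2-r}}{k^2}\le\binom kjk^{-r}.
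\]
Since $\sum_{j=0}^k\binom kj\sigma^j(1-\sigma)^{k-j}=1$, we conclude that $h+Ck^{-r}\in\cH_k$. Thus $\eps_k(g_x)=O(k^{-r})$.
\end{proof}

\section{Exact Higher-Level RLT Relaxations}\label{exact}

We now show that (C3) removes the exponentially small error. Let $F$ be a polytope. The identities \eqref{locid} use different products at different points, and our task is to find one family of products that serves at all points.

For a polynomial $P$ and $R\in\cH$, write $P\lesssim R$ if $CR-P\in\cH$ for some $C>0$. This relation is transitive, and it is preserved by sums and by multiplication by members of $\cH$. By Lemma~\ref{handel}, $P\lesssim1$ for every $P$. Consequently,
\begin{equation}\label{ideal}
P\lesssim\nu_1+\dots+\nu_l\quad\text{whenever $P$ lies in the ideal generated by products }\nu_1,\dots,\nu_l.
\end{equation}

\begin{lemma}\label{dom}
Let $\mu_1,\dots,\mu_r$ and $\nu_1,\dots,\nu_l$ be products active at $x\in F$. Suppose that $\sum_ja_j\mu_j$ lies in the ideal generated by the $\nu_i$, where the $a_j$ are polynomials with $a_j(x)>0$. Then $\mu_j\lesssim\sum_i\nu_i$ for all $j$.
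\end{lemma}
\begin{proof}
We use induction on $d=\deg\mu_j$. Comparing the components of degree $d$ at $x$ shows that $\sum_{\deg\mu_j=d}a_j(x)\mu_j$ lies in the ideal generated by the $\nu_i$ and the $\mu_j$ of smaller degree. By \eqref{ideal} and the induction hypothesis, this sum is $\lesssim\sum_i\nu_i$. Its coefficients are positive, so the same holds for each $\mu_j$ in it.
\end{proof}

\begin{proposition}\label{suff}
If $F$ is a polytope and (C3) holds, then $f\in\cH$.
\end{proposition}
\begin{proof}
Assume $f\ne0$. For $x\in F\setminus Z$, put $N_x=\{1\}$ and $a_1=f$. Then \eqref{locid} holds at every $x\in F$, and the members of $N_x$ are active at $x$. Define
\[
u_x=\sum_{\nu\in N_x}\nu,\qquad w_J=\prod_{i\notin J}s_i\quad\text{for }J\subseteq\{1,\dots,m\}.
\]
Let $\cM$ be the set of products $\mu$ with $\mu\lesssim u_y$ for all $y\in F$. It is closed under taking multiples. By Dickson's lemma, it consists of the multiples of a finite subset $\cG$. Let $I$ be the ideal generated by $\cG$.

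\emph{Step 1: If $x\in F$ and a product $\mu$ satisfies $\mu\lesssim u_x$, then $w_{J(x)}^2\mu\in\cM$.}
Let $y\in F$, and let $\tau'$ denote the $x$-part of $\tau\in N_y$. By \eqref{locid} at $y$, the polynomial $f$ lies in the ideal generated by the $\tau'$. By \eqref{locid} at $x$ and Lemma~\ref{dom}, $u_x\lesssim\sum_{\tau\in N_y}\tau'$. Each $\tau$ has degree at most two and hence divides $w_{J(x)}^2\tau'$. Thus $w_{J(x)}^2\mu\lesssim w_{J(x)}^2u_x\lesssim u_y$.

\emph{Step 2: If a product $\mu$ satisfies $\mu\lesssim u_x$ for all $x\in F$ with $J(x)\subseteq J$, then $w_J^L\mu\in\cM$ for some $L$.}
We use induction on $|J|$. Step 1 covers the case in which $J=J(x)$ for some $x\in F$, including $J=\emptyset$.

In any other case, we claim that $w_J\lesssim\sigma$, where $\sigma=\sum_{i\in J}s_i$. If $\sigma>0$ on $F$, then $w_J\lesssim1\lesssim\sigma$. Otherwise, the zeros of $\sigma$ in $F$ form a face $A_x$, and there is an index $l\in J(x)\setminus J$. For large $C$, the function $C\sigma-s_l$ is nonnegative at all vertices of $F$. Hence $w_J\lesssim s_l\lesssim\sigma$, as claimed.

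Multiplying by $w_J$ gives $w_J^2\lesssim\sum_{i\in J}w_{J\setminus\{i\}}$. By induction, there is an $L$ such that $w_{J\setminus\{i\}}^L\mu\in\cM$ for all $i\in J$. Each term in the expansion of $(\sum_{i\in J}w_{J\setminus\{i\}})^{|J|L}$ is divisible by some $w_{J\setminus\{i\}}^L$. Therefore
\[
w_J^{2|J|L}\mu\lesssim\sum_{i\in J}w_{J\setminus\{i\}}^L\mu\lesssim u_y\qquad\text{for all }y\in F.
\]

\emph{Step 3: $f\in I$.}
Let $p\in\R^n$ and $\mu\in D(p)$, and let $x\in F$ satisfy $J(x)\subseteq J(p)$. If $x\notin Z$, then $u_x=1$. If $x\in Z$, then $\mu\in E_x$ is divisible by a member of $N_x$ by Lemma~\ref{local}. In both cases, $\mu\lesssim u_x$. By Step 2 and Lemma~\ref{dual}, $w_{J(p)}^Lf\in I$ for some $L$, which we may take to be independent of $p$.

The finitely many polynomials $w_{J(p)}^L$ have no common complex zero. Indeed, given $z\in\mathbb C^n$, put $p=\operatorname{Re}z+t\operatorname{Im}z$. For all but finitely many real $t$, we have $J(p)=\{i:s_i(z)=0\}$, and so $w_{J(p)}(z)\ne0$. By Hilbert's Nullstellensatz, these polynomials generate the unit ideal. Hence $f\in I$.

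\emph{Step 4: For each $x\in F$, there are polynomials $b_{x,\mu}$ with $f=\sum_{\mu\in\cG}b_{x,\mu}\mu$ and $b_{x,\mu}(x)>0$ for all $\mu\in\cG$.}
Let $U=\sum_{\mu\in\cG}\mu$. Since $U\lesssim u_x$, we can write $Cu_x=U+\sum_\tau d_\tau\tau$ with products $\tau$ and constants $d_\tau>0$. In particular, $\tau\lesssim u_x$. Choose $\eta>0$ with $\eta C\le a_\nu(x)$ for all $\nu\in N_x$. By \eqref{locid},
\[
f=\eta U+\eta\sum_\tau d_\tau\tau+\sum_{\nu\in N_x}(a_\nu-\eta C)\nu.
\]
Multiply by $\omega=w_{J(x)}^2/w_{J(x)}(x)^2$. By Step 1, each $w_{J(x)}^2\tau$ and each $w_{J(x)}^2\nu$ is a member of $\cG$ times a product. Thus $\omega f$ is a combination of the members of $\cG$ whose coefficients are all at least $\eta$ at $x$. By Step 3, $(1-\omega)f$ is a combination whose coefficients vanish at $x$. Add the two.

\emph{Step 5: $f\in\cH$.}
Finitely many of the open sets $\{y:b_{x,\mu}(y)>0\text{ for all }\mu\in\cG\}$ cover $F$. Let $(\chi_x)$ be a continuous partition of unity on $F$ subordinate to this cover. Each function $b_\mu=\sum_x\chi_xb_{x,\mu}$ is strictly positive on $F$. This remains true when the $\chi_x$ are replaced by sufficiently close polynomial approximations whose sum is identically one. Then $f=\sum_\mu b_\mu\mu$, and each $b_\mu$ lies in $\cH$ by Lemma~\ref{handel}.
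\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $F$ be a nonempty polytope. Then $\ell_k^*=\ell^*$ for some $k$ if and only if (C3) holds. More precisely, as $k\to\infty$,
\[
\ell^*-\ell_k^*=
\begin{cases}
0\ \text{ eventually}&\text{if (C3) holds},\\
e^{-\Theta(k)}&\text{if (C2) holds and (C3) fails},\\
\Theta(k^{-2})&\text{if (C1) holds and (C2) fails},\\
\Theta(k^{-1})&\text{if (C1) fails}.
\end{cases}
\]
The necessity of (C3) and the three lower bounds hold for every polyhedron $F$ on which $\ell^*$ is finite.
\end{theorem}
\begin{proof}
The four cases are exhaustive and disjoint because (C3) implies (C2) and (C2) implies (C1). The lower bounds are given by Proposition~\ref{lower}, the upper bounds by Proposition~\ref{upper}, and the first case by Proposition~\ref{suff}.
\end{proof}

The case $k=2$ of the next statement is the criterion of~\cite[Proposition 5.1]{QY}.

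\begin{corollary}
Let $F$ be a polyhedron on which $\ell^*$ is finite. Then (RLT$_k$) is exact if and only if evaluation at some point of a minimal face of $F$ solves (RLT$_k$). In that case, the whole minimal face is contained in $Z$.
\end{corollary}
\begin{proof}
Exactness implies (C1). Hence $Z$ contains a minimal face, and it contains every minimal face that it meets. Evaluation at any point of $Z$ has value $\ell^*=\ell_k^*$. Conversely, if evaluation at $v\in F$ is optimal, then $\ell_k^*=q(v)\ge\ell^*$.
\end{proof}

\section{Implications and Examples}\label{impl}

We first simplify the criterion for a large class of polytopes. We then show that all four cases occur and discuss unbounded feasible regions.

\subsection{Facets in General Position}

The facets of $F$ are in \emph{general position} if, for every $p\in\R^n$, the gradients of the slacks indexed by $J(p)$ are linearly independent. This holds for boxes, products of simplices and polygons. For the simplex, the following test is a quadratic instance of the problem solved in~\cite{CPR}.

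\begin{corollary}\label{gp}
Let $F$ be a polytope with facets in general position. Then (C2) implies (C3). Moreover, $\ell_k^*=\ell^*$ for some $k$ if and only if $Z$ is a union of faces and $d^TQd'\ge0$ for every optimal vertex $v$ and all directions $d,d'$, not necessarily distinct, of edges leaving $v$ that are orthogonal to $Qv+c$.
\end{corollary}
\begin{proof}
Assume (C2) and fix $p$. Complete the slacks indexed by $J(p)$ to affine coordinates by further coordinates $t$. Expand $f$ in monomials $\mu t^\beta$, where $\mu$ is active at $p$. For $x\in Z(p)$, identity \eqref{locid} places $f$ in the monomial ideal generated by $N_x$. Hence every $\mu$ that occurs is divisible by a member of $N_x$. Each $t_j$ is a linear combination of slacks, so $\mu t^\beta\in\spn D(p)$ by Lemma~\ref{local}. Lemma~\ref{dual} gives (C3).

Under (C1), Lemma~\ref{nested} reduces (C2) to the optimal vertices $v$. Let $d^i$ be the edge directions dual to the coordinates $s_i$, $i\in J(v)$. On $F_v$, we have $f=\frac12\sum_{i,j}(d^i)^TQd^j\,s_is_j$, where the sum runs over the directions orthogonal to $Qv+c$. If these coefficients are nonnegative, then $Y(f)\ge0$ on $\cF_v$. The converse follows by restricting \eqref{locid} to $F_v$ and comparing coefficients.
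\end{proof}

For $F=[0,1]^n$, the sign condition at an optimal vertex $v$ reads
\[
(1-2v_i)(1-2v_j)\,Q_{ij}\ge0\qquad\text{whenever }(Qv+c)_i=(Qv+c)_j=0.
\]

\subsection{Instances of Each Type}

By \eqref{bern}, minimizing $t^2$ over $[-1,1]$ gives a gap of order $1/k$. A single family covers the other three cases. By Corollary~\ref{gp}, its dimension is the smallest in which the exponential case can occur.

\begin{example}\label{ex}
Let $q(x)=x_3^2-x_1^2-x_2^2$, and let $\cT$ be the cone generated by
\[
v^j=\bigl(\cos(2\pi j/5),\ \sin(2\pi j/5),\ 1\bigr),\qquad j=1,\dots,5.
\]
For $0\le a\le1$, let $F=\{x\in\cT:a\le x_3\le1\}$. We have $q(v^j)=0$ and $\nabla q(v^i)^Tv^j>0$ for $i\ne j$. Thus $\ell^*=0$, and $Z$ consists of the five faces of $F$ that lie on the extreme rays of $\cT$. For $x\in Z\setminus\{0\}$, we have $F_x=A_x$, so the requirement in (C2) holds at $x$. Each facet contains at most two of the five optimal faces. Hence no product of degree at most two vanishes on $Z$, and $q\notin\cH_2$.
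\begin{enumerate}
\item[(i)] If $a=1$, then $F$ is a pentagon. By Corollary~\ref{gp}, the gap is eventually zero.
\item[(ii)] If $0<a<1$, then (C2) holds. The affine hulls of the five optimal edges meet at the infeasible point $p=0$, and $D(0)$ is empty. Hence (C3) fails, and the gap is $e^{-\Theta(k)}$.
\item[(iii)] If $a=0$, the critical face of the origin is $F$. Hence (C2) fails, and the gap is $\Theta(k^{-2})$.
\end{enumerate}
\end{example}

The inexactness in (ii) can be checked without Theorem~\ref{main}. In a representation of $q$ as a member of $\cH$, each product would vanish on all five optimal edges. It would therefore contain at least three of the lateral slacks $s_1,\dots,s_5$, which all vanish at the origin. But $q$ vanishes there only to order two.

On the other hand, $x_3q\in\cH$. To see this, order the lateral slacks cyclically and scale them so that rotation by $2\pi/5$ permutes them. The cubic form $\sum_is_is_{i+1}s_{i+3}$, with indices modulo five, is invariant under this rotation. It is therefore a combination of $x_3^3$ and $x_3(x_1^2+x_2^2)$. It vanishes at each $v^j$ and is positive inside $\cT$, so it is a positive multiple of $x_3q$.

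Since $x_3>0$ on $F$, these two facts contradict order unit cancellation as stated for all polytopes in~\cite{H10}, namely that $uP\in\cH$ and $u>0$ on $F$ imply $P\in\cH$. We use no result of that paper.

\subsection{Unbounded Feasible Regions}

Condition (C3) is not sufficient if $F$ is unbounded. Take $F=\R^2_+$ and $q=x_1^2-x_1x_2+x_2^2+x_1+x_2$. The origin is the only optimal solution and is its own critical face. Evaluation at the origin is a vertex of $\cF$, so (C3) holds. However, members of $\cH$ have nonnegative coefficients, so $\ell_k^*=-\infty$ for all $k$.

A different normalization of the same RLT inequalities admits a full characterization. Let $\sigma=1+\sum_is_i$ and
\[
\hat\ell_k=\inf\{\Lambda(\sigma^{k-2}q):\Lambda(\sigma^{k-2})=1,\ \Lambda(s^\alpha)\ge0\text{ for }|\alpha|\le k\}.
\]
Then $\hat\ell_2=\ell_2^*$ and $\hat\ell_k\le\ell^*$. Homogenize the slacks and $f$ with a new variable $x_0$ to obtain linear forms $\hat s_i$ and a quadratic form $\hat f$. Put $\hat s_0=x_0$ and
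\[
\hat F=\{(x_0,x):\hat s_0,\dots,\hat s_m\ge0,\ \hat s_0+\dots+\hat s_m=1\}.
\]

\begin{corollary}
Suppose that $F$ has a vertex and $\ell^*$ is finite. Then $\hat\ell_k=\ell^*$ for some $k$ if and only if the problem of minimizing $\hat f$ over $\hat F$ satisfies (C3).
\end{corollary}
\begin{proof}
Since $F$ has a vertex, $\hat F$ is a polytope. The points $(1,x)/\sigma(x)$, $x\in F$, are dense in it, so the minimum of $\hat f$ is zero. By duality, $\hat\ell_k=\ell^*$ if and only if $\sigma^{k-2}f\in\cH_k$. After homogenization, this says that $\hat f$ agrees on $\hat F$ with a nonnegative combination of products of $k$ of the $\hat s_i$. Apply Theorem~\ref{main} in $\aff\hat F$.
\end{proof}

\section{Concluding Remarks}\label{concl}

For a quadratic program over a polytope, the optimal set and the first-level RLT relaxation determine whether some level is exact and, if none is, the order of the gap. Example~\ref{ex} shows that the answer can depend on points outside the feasible region.

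Two questions remain open. We have not bounded the first exact degree under (C3), since our proof uses compactness. For unbounded polyhedra, we have characterized exactness only for the renormalized hierarchy. For the usual one, (C3) is necessary, and a sufficient condition must also control the behavior of $q$ at infinity.

\end{document}
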